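# CONSENSUS-BASED DISTRIBUTED LMS WITH A VECTOR PARAMETER DIVERGES AT EVERY FINITE LINK SNR IF ITS BRIDGE GRAPH HAS A CYCLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The consensus-based distributed (D-) least-mean square (LMS) algorithm of Schizas, Mateos and Giannakis converges exponentially over ideal links, and its error stays bounded under link noise of fixed variance. We show that this robustness does not survive a limit on transmit power. Consider Gaussian links with arbitrary gain control and signal-to-noise ratio (SNR) at most $S$. If the parameter has dimension $p\ge2$ and the graph joining sensors to their bridges has a cycle, the error grows exponentially with probability one. This holds for every finite $S$, step-size, penalty coefficient and data sequence.

We then analyze high SNR, for noise-free observations, i.i.d. regressors with all moments, small step-sizes and a specific gain rule. Trees are stable. With cycles and $p\ge3$, the growth exponent has order $S^{-2}$. We find its constant within a factor $p/(p-2)$, and exactly for a single cycle. For $p=1$, a single cycle leaves the error bounded in probability. For $p\ge3$, the least multiplier leakage that restores stability has order $S^{-2}$.

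***Index Terms***— Distributed estimation, LMS algorithm, Noisy links, Lyapunov exponents

## 1. INTRODUCTION

Tolerance to link noise is a main reason for using the alternating-direction method of multipliers (ADMM) in wireless sensor networks (WSNs). The D-LMS algorithm [1] builds on the bridge-sensor ADMM of [2]. In [1] it is shown to converge exponentially with probability one (w.p. 1) on noise-free data, and this is used in [1], [3] to bound its error over noisy links. Mean-square analyses followed [4], as did error bounds for other ADMM schemes under additive noise [5], [6] and fixed-resolution quantization [7]. In all these guarantees the size of the link error does not depend on the size of the message. A transmitter with limited power cannot provide such a link unless its messages stay bounded.

Several earlier results bear on this issue. Primal-dual networks can have narrower step-size ranges than diffusion [8]. The ADMM multipliers have a component that the estimates do not see, and [9] hides noise there to obtain privacy at no cost in accuracy. The algorithms of [10] have a hidden state that grows linearly. Fading links can make averaging unstable in the mean square [11], and [12] designs a different algorithm for constrained noisy links. We know of no earlier almost sure analysis of ADMM-based estimation at finite SNR.

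The main contribution of this work is to show that the hidden component of [9] destabilizes D-LMS. Downlink noise makes it perform a random walk. As it grows, sensors must attenuate their messages, which makes the bridge averages noisier. Bridges must then attenuate too, which speeds up the walk. Proposition 1 proves that for $p\ge2$ this loop causes exponential divergence whenever there is a cycle. Proposition 2 determines its rate for $p\ge3$ at high SNR, and shows that neither the cycle nor the condition $p\ge2$ can be dropped.

Three of our tools are borrowed. The factor $p-2$ for isotropic noise is classical [13], and its use for walks with adaptive covariances follows [14]. Spectral radii of matrices of mean-square gains appear in the finite-SNR small-gain theorem [15], which needs a stable nominal system and so does not apply here. The quadratic form in Lemma 3 is the standard one for primal-dual iterations [16].

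## 2. PROBLEM STATEMENT

Sensors $j\in\mathcal J=\{1,\dots,J\}$ estimate $s_0\in\mathbb R^p$ from regressors $h_j(t)$ and observations $x_j(t)$. Sensor $j$ has neighborhood $\mathcal N_j\ni j$, and links are symmetric. As in [1], we assume:

**(a1)** The network is connected. The set $\mathcal B$ of bridge sensors is such that every sensor, and every pair of neighboring sensors, lies in $\mathcal N_b$ for some $b\in\mathcal B$.

Put $\mathcal B_j=\mathcal N_j\cap\mathcal B$ and $d=\max_b|\mathcal N_b|$. The *bridge graph* is the bipartite graph with $\mathcal J$ on one side, a copy of $\mathcal B$ on the other, and edges $\mathcal E=\{(j,b):j\in\mathcal N_b\}$. It is connected by (a1), so it has
$$\beta=|\mathcal E|-J-|\mathcal B|+1$$
independent cycles. The edges $(b,b)$ are internal to a sensor and noise free. The others are *radio edges*.

Each slot has an uplink phase, from sensors to bridges, followed by a downlink phase. A transmitter with message $m\in\mathbb R^p$ sends $gm$, where $g^2\|m\|^2\le pP_{\max}$. The channel adds white Gaussian noise of variance $\sigma_0^2$. The receiver, which is told $g$ at no cost, divides by it. With $S=P_{\max}/\sigma_0^2$, every such gain rule satisfies:

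**(a2)** A message $m$ on a radio edge is received as $m+\sigma\xi$. The vectors $\xi$ are i.i.d. $\mathcal N(0,I_p)$ and independent of the data. The level $\sigma>0$ may depend on the data and on the noise of all earlier phases, subject to
$$\sigma^2\ge\|m\|^2/(pS).$$

We take $S\ge1$, since the condition for a smaller $S$ implies the one for $S=1$. Our goal is to decide when $y(t):=(s_j(t)-s_0)_{j\in\mathcal J}$ stays bounded, where $s_j(t)$ is the local estimate. We write $\Lambda^-$ and $\Lambda^+$ for the lower and upper limits of $t^{-1}\log\|y(t)\|$.

## 3. THE D-LMS ALGORITHM AND ITS HIDDEN RANDOM WALK

Let $\mu>0$ be the step-size, $c>0$ the penalty coefficient, and $u_{jb}$ the multiplier divided by $c$. From arbitrary deterministic $s_j(1)$ and $u_{jb}(0)$, the recursions are
$$m_{jb}(t)=(1-\eta)u_{jb}(t-1)+s_j(t),\tag{1}$$
$$\bar s_b(t)=|\mathcal N_b|^{-1}\sum_{j\in\mathcal N_b}\big(m_{jb}(t)+n^\uparrow_{jb}(t)\big),\tag{2}$$
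$$u_{jb}(t)=m_{jb}(t)-\bar s_b(t)-n^\downarrow_{jb}(t),\tag{3}$$
$$s_j(t+1)=s_j(t)+2\mu h_j(t+1)e_j(t+1)-\mu c\sum_{b\in\mathcal B_j}\big(s_j(t)+u_{jb}(t)-\bar s_b(t)-n^\downarrow_{jb}(t)\big),\tag{4}$$
where $e_j(t+1)=x_j(t+1)-h_j^T(t+1)s_j(t)$. The uplink message is $m_{jb}$ and the downlink message is $\bar s_b$. For $\eta=0$ these are equations (4)–(6) of [1], with the common $\mu$ and $c$ used in its stability analysis. We have added a leakage $\eta\in[0,1)$ in order to study a remedy as well.

We first collect some Gaussian facts. For $x>0$ define the positive increasing functions
$$\psi_2(x)=\frac12\int_{1/x}^\infty\frac{e^{-s}}{s}\,ds,\qquad \psi_p(x)=\frac{p-2}{2p}\log(1+x)\quad(p\ge3).$$

**Lemma 1:** *Let $X=a+\zeta\in\mathbb R^n$, where $a$ is fixed and $\zeta$ is zero-mean Gaussian with $v=E\|\zeta\|^2>0$.*

*(i) $\Pr(\|X\|^2\ge\frac12E\|X\|^2)\ge1/12$.*

*(ii) $\Pr(\|X\|^2<\delta^2E\|X\|^2)\le C_n\delta$ for $\delta>0$, and $\operatorname{var}(\log\|X\|)\le C_n$. The constant depends only on $n$.*

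*(iii) Let $a\ne0$. Suppose $\zeta$ has covariance $\Sigma\otimes I_p$ with $p\ge3$, or is isotropic with $n=p=2$. Then $E\log\|X\|\ge\log\|a\|+\psi_p(v/\|a\|^2)$.*

*Proof.* (i) Each coordinate obeys $EX_i^4\le3(EX_i^2)^2$, so $E\|X\|^4\le3(E\|X\|^2)^2$. Apply the Paley–Zygmund inequality.

(ii) Let $s^2$ be the largest eigenvalue of the covariance, and put $\rho=\max(\|a\|,s)$. Then $\rho^2\le E\|X\|^2\le(n+1)\rho^2$. Project $X$ on the top eigenvector if $s\ge\|a\|$, and on the direction of $a$ otherwise. In both cases the projection has density at most $1/\rho$ on $[-\rho/2,\rho/2]$. Hence $\Pr(\|X\|<\delta\rho)\le2\delta$. Together with Markov's inequality, this gives exponential bounds on both tails of $\log(\|X\|/\rho)$.

(iii) For $p=2$, the mean of $\log\|a+\zeta\|$ over a circle of values of $\zeta$ is $\log\max(\|a\|,\|\zeta\|)$. Since $\|\zeta\|^2/v$ is a unit exponential variable, the claim holds with equality.

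For $p\ge3$, put $X_s=a+\sqrt s\,\zeta$ and $\rho_s^2=\|X_s\|^2+\delta$. Gaussian integration by parts gives
$$\frac d{ds}E\log\rho_s=\frac12E\left[\frac v{\rho_s^2}-\frac{2X_s^T(\Sigma\otimes I_p)X_s}{\rho_s^4}\right]\ge\frac{p-2}{2p}\,\frac v{\|a\|^2+\delta+sv}.$$
Here we used $\|\Sigma\|\le\operatorname{tr}\Sigma=v/p$ and Jensen's inequality. Integrate over $[0,1]$ and let $\delta\downarrow0$. ∎

Now take a cycle $j_1,b_1,\dots,j_\ell,b_\ell,j_{\ell+1}=j_1$ of the bridge graph. Define its *circulation* and a constant by
$$\phi(t)=\sum_{i=1}^\ell\big(u_{j_ib_i}(t)-u_{j_{i+1}b_i}(t)\big),\qquad r=\frac1{\ell^2d^2(d+3)S^2}.$$
Let $\mathcal F_t$ be generated by all the data and the link noise before slot $t$. Let $\mathcal G_t$ also include the uplink noise of slot $t$. Write $\tilde\phi(t)=(1-\eta)\phi(t-1)$.

**Lemma 2:** *Under (a1)–(a2), the following hold.*

*(i) Given $\mathcal G_t$, the vector $\phi(t)-\tilde\phi(t)$ is zero-mean isotropic Gaussian, with total variance $v_t>0$.*

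*(ii) Some $\mathcal F_t$-measurable bridge $b$ on the cycle satisfies*
$$v_t\ge\|\bar s_b(t)\|^2/S,\qquad E\big[\|\bar s_b(t)\|^2\mid\mathcal F_t\big]\ge rS\|\tilde\phi(t)\|^2.$$

*(iii) W.p. 1, $\|y(t+1)\|\ge2\mu c\sqrt r\,t^{-4}\|\tilde\phi(t)\|$ for all large $t$. Also, $E\|y(t+1)\|^2\ge4\mu^2c^2rE\|\tilde\phi(t)\|^2$.*

*Proof.* The terms $s_j$ in (1) and $\bar s_b$ in (3) cancel around the cycle. Therefore
$$\tilde\phi(t)=\sum_i(m_{j_ib_i}-m_{j_{i+1}b_i})(t),\qquad \phi(t)-\tilde\phi(t)=-\sum_i(n^\downarrow_{j_ib_i}-n^\downarrow_{j_{i+1}b_i})(t).$$
At least one of the two cycle edges at each $b_i$ is a radio edge. This proves (i) and the first inequality of (ii).

Choose $b=b_i$ with $\|m_{j_ib}-m_{j_{i+1}b}\|\ge\|\tilde\phi\|/\ell$, and let $m_+=\sum_{j\in\mathcal N_b}m_{jb}$. Eliminate $m_{bb}$ using $m_{bb}=m_+-\sum_{j\ne b}m_{jb}$. The difference above becomes a combination of $m_+$ and the $m_{jb}$ with $j\neq b$, whose squared coefficients sum to at most $d+3$. By (2), (a2) and the Cauchy–Schwarz inequality,
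$$|\mathcal N_b|^2E\big[\|\bar s_b\|^2\mid\mathcal F_t\big]\ge\|m_+\|^2+\frac1S\sum_{j\ne b}\|m_{jb}\|^2\ge\frac{\|\tilde\phi\|^2}{\ell^2(d+3)S}.$$
This completes (ii).

Let $(j,b)$ be a radio edge. Substituting (3) in (4) shows that $s_j(t+1)$ is a $\mathcal G_t$-measurable vector plus $2\mu c\sum_{b'\in\mathcal B_j}n^\downarrow_{jb'}(t)$. Given $\mathcal G_t$ it is therefore Gaussian, with total variance at least $4\mu^2c^2\|\bar s_b(t)\|^2/S$. The mean-square claim follows from (ii). For the other claim, apply Lemma 1(ii) with $\delta=t^{-2}$ to $\bar s_b(t)$ and then to $s_j(t+1)-s_0$, and use the Borel–Cantelli lemma. ∎

With fixed noise variance and $\eta=0$, part (i) makes $\phi$ an ordinary random walk. The stability analysis of [1] does not meet it, because it tracks only the sums $\sum_bu_{jb}$. The messages do contain it.

## 4. STABILITY ANALYSIS AT FINITE SNR

### 4.1. Divergence at every SNR

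**Proposition 1:** *Assume (a1)–(a2), and let the bridge graph have a cycle through $\ell$ bridges. For all $\mu,c>0$, all data and every initialization:*

*(i) If $p\ge2$, then w.p. 1*
$$\Lambda^-\ge\tfrac1{12}\psi_p(r/2)+\log(1-\eta).\tag{5}$$

*(ii) For every $p\ge1$, $\liminf_t t^{-1}\log E\|y(t)\|^2\ge\log\big((1+r)(1-\eta)^2\big)$.*

*In particular, D-LMS ($\eta=0$) diverges exponentially: w.p. 1 if $p\ge2$, and in the mean square for all $p$.*

*Proof.* By Lemma 2(i), $\phi(t)\ne0$ w.p. 1 for $t\ge1$. By Lemma 1(iii), for $t\ge2$,
$$E\big[\log\|\phi(t)\|\mid\mathcal G_t\big]\ge\log\|\phi(t-1)\|+\log(1-\eta)+\psi_p\big(v_t/\|\tilde\phi(t)\|^2\big).$$
By Lemmas 1(i) and 2(ii), the argument of $\psi_p$ is at least $r/2$ with probability at least $1/12$, given $\mathcal F_t$.

We now use the strong law for martingale differences with bounded variances twice. First, the event just described has lower frequency at least $1/12$. Second, by Lemma 1(ii), the deviations of $\log\|\phi(t)\|$ from its conditional mean average to zero. So $\liminf t^{-1}\log\|\phi(t)\|$ is at least the right side of (5). Lemma 2(iii) transfers this bound to $y$.

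For (ii), Lemma 2 gives $E\|\phi(t)\|^2\ge(1+r)(1-\eta)^2E\|\phi(t-1)\|^2$. Apply Lemma 2(iii) again. ∎

The bound (5) does not involve $\mu$, $c$, the data or the network size, so no tuning of D-LMS removes it. The growth of $\phi$ was derived from (1)–(3) alone. The messages therefore diverge whatever rule replaces (4), provided it uses only the data and past receptions.

### 4.2. The growth rate at high SNR

For upper bounds we must specify the data and the gain rule.

**(a3)** $x_j(t)=h_j^T(t)s_0$. The tuples $(h_1(t),\dots,h_J(t))$ are i.i.d. in $t$ and have moments of all orders. For every $j$,
$$E[h_jh_j^T]\succ0,\qquad 8\mu E[\|h_j\|^2h_jh_j^T]\preceq E[h_jh_j^T],\qquad 4\mu c|\mathcal B_j|\le1.$$

**(a4)** The links obey (a2) with $\sigma^2=\sigma_0^2+\|m\|^2/(pS)$, where $\sigma_0>0$ is fixed.

Assumption (a4) corresponds to the gain $g=(1+\|m\|^2/(pP_{\max}))^{-1/2}$, which leaves small messages almost unscaled. From now on, conditional expectations do not condition on future regressors.

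We first separate the circulations from the rest of the state. Define the following operators, each acting on the $p$ coordinates separately.

- $T$ copies sensor values to edges: $(Ts)_{jb}=s_j$.
- $\Pi$ averages over the edges of each bridge, and $L=(I-\Pi)T$.
- $P$ projects orthogonally on the cycle space $\mathcal C=\ker T^T\cap\ker\Pi$.

The edge space is the orthogonal sum of $\operatorname{range}\Pi$, $\operatorname{range}L$ and $\mathcal C$. The space $\mathcal C$ has dimension $\beta$ per coordinate, and it is spanned by the signed cycles that define the circulations $\phi$.

Put $a(t)=(1-\eta)u(t-1)$, $\nu=\Pi n^\uparrow+n^\downarrow$ and $K=\operatorname{bdiag}(h_jh_j^T)$. With $+$ marking the next slot, (1)–(4) read
$$u=(I-\Pi)a+Ly-\nu,\qquad y^+=(I-2\mu K^+)y-\mu cT^T(2u-a),\qquad a^+=(1-\eta)u.$$
Let $w=Pa$ and $z=(y,(I-P)a)$. Then
$$w^+=(1-\eta)(w-Pn^\downarrow),\qquad z^+=G_\eta(\Phi^+z+B\nu).\tag{6}$$
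Here $G_\eta$ multiplies the second part of $z$ by $1-\eta$, the matrices $\Phi(t)$ are i.i.d., and $B$ is fixed. With $Hz=(I-P)a+Ty$, the messages are
$$m_e=w_e+(Hz)_e+s_0,\qquad \bar s_b=s_0+[\Pi(Hz+n^\uparrow)]_b.\tag{7}$$

**Lemma 3:** *Under (a1) and (a3), there are $C$ and $\lambda<1$ such that $E\|\Phi(t)\cdots\Phi(1)z\|^2\le C\lambda^t\|z\|^2$.*

*Proof.* Take ideal links and $\eta=0$. After one step, the second part of $z$ lies in $\operatorname{range}L$ and stays there. So assume $a\in\operatorname{range}L$, and set
$$V(y,a)=\|y\|^2+\mu c\|a\|^2+2\mu c\langle Ly,a\rangle.$$
Since $\mu c\|L\|^2\le1/4$, we have $V\ge\frac12(\|y\|^2+\mu c\|a\|^2)$.

With $g=2\mu K^+y$, the increments in one step are $\Delta a=Ly$ and $\Delta y=-g-\mu cL^T(a^++\Delta a)$. Expanding $V$ gives
$$V^+-V=-2\langle y^+,g\rangle-V(\Delta y,\Delta a)\le-2\langle y,g\rangle+4\|g\|^2-\tfrac14\|\Delta y\|^2.$$
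By (a3), $EV^+-V\le-2\mu\,y^TE[K]y-\frac14E\|\Delta y\|^2$.

Finally, $\mu cL^Ta=-\Delta y-g-2\mu cL^TLy$, and $L^T$ is injective on $\operatorname{range}L$. Hence $V$ is at most a constant times $y^TE[K]y+E\|\Delta y\|^2$. It follows that $EV^+\le\lambda V$ for some $\lambda<1$. ∎

Next we define the constant that governs the growth. Start the ideal system, with $s_0=0$ and $\eta=0$, at rest. Inject one $\mathcal N(0,I_p/p)$ vector on the uplink of a radio edge $e$. Let $\gamma_{be}(k)$ be the mean of $\|\bar s_b\|^2$ at lag $k\geq0$, and put $\Gamma_{be}=\sum_k\gamma_{be}(k)$. The terms decay exponentially by Lemma 3.

Every $\Gamma_{be}$ is positive. Indeed, a sensor first reached by the impulse sets its estimate to $2\mu c$ times the sum of what it received, and it forwards that value to the bridges not yet reached. So the first response of each bridge is a positive multiple of the impulse.

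Let $\mathcal E_c$ be the set of radio edges that lie on cycles. For $g,e\in\mathcal E_c$ define
$$M_{ge}=\sum_{f=(j,b)\ \text{radio}}P_{gf}^2\,\Gamma_{be}>0.\tag{8}$$
Let $\kappa>0$ be the Perron root of $M$, and $\pi$ a positive left Perron vector. If $\beta=0$, put $\kappa=0$. The form $\|w\|_\pi^2=\sum_{e\in\mathcal E_c}\pi_e\|w_e\|^2$ defines a norm on $\mathcal C$, because the internal edges alone contain no cycle.

Put $\varepsilon=S^{-1/2}$ and $\eta=\theta\varepsilon^4$, with $\theta\ge0$ fixed. Consider a block of $N$ slots starting at time $t$, and condition on the initial state $(w,z)$. Set
$$A=\|z\|+\varepsilon\|w\|+\varepsilon^{-2},\qquad \zeta=w(t+N)-(1-\eta)^Nw.$$
Constants named $C$ do not depend on $N$. The symbol $O(\alpha)$ denotes a variable whose $L^k$ norm is at most $C_{N,k}\,\alpha$ for every $k$, uniformly in the state and in small $\varepsilon$.

**Lemma 4:** *Under (a1), (a3) and (a4), throughout the block $z(t+i)=O(A)$ and $w(t+i)-w=O(\varepsilon A)$, and the downlink noise levels are $O(\varepsilon A)$. The vector $\zeta$ has mean zero and covariance of the form $\Sigma\otimes I_p$. Moreover,*
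$$E\|z(t+N)\|^2\le C\lambda^N\|z\|^2+C\varepsilon^2\|w\|_\pi^2+O(\varepsilon A^2),\tag{9}$$
$$E\|\zeta\|_\pi^2\le\kappa N\varepsilon^4\|w\|_\pi^2+C\varepsilon^2\|z\|^2+O(\varepsilon^3A^2),\tag{10}$$
$$E\|\zeta\|_\pi^2\ge(\kappa N-C)\varepsilon^4\|w\|_\pi^2-O(\varepsilon^3A^2).\tag{11}$$

*Proof.* Note that $\sigma_0$ and $\|s_0\|$ are $O(\varepsilon^2A)$. Suppose the bounds on $z$ and $w$ hold at step $i$. By (7), the uplink level on $e$ is $\varepsilon\|w_e\|/\sqrt p+O(\varepsilon A)$. Hence $\bar s_b=O(A)$, and the downlink levels are $O(\varepsilon A)$. By (6), the bounds hold at step $i+1$.

The vector $\zeta$ is a weighted sum of the martingale differences $Pn^\downarrow$. This gives its mean and the form of its covariance.

Compare with the linear system that has $s_0=0$, $\eta=0$, ideal downlinks, the same initial $z$, and uplink noise $\varepsilon\|w_e\|\xi_e/\sqrt p$ with $w$ frozen. Mark its variables by $\circ$. The bounds above give $z-z^\circ=O(\varepsilon A)$ and $\bar s_b-\bar s_b^\circ=O(\varepsilon A)$ throughout the block.

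In the linear system, the free response and the responses to distinct noise vectors are uncorrelated. Lemma 3 then gives (9). It also gives
$$\sum_{i<N}E\|\bar s^\circ_b(t+i)\|^2=F_b+\varepsilon^2\sum_{e\in\mathcal E_c}\|w_e\|^2\sum_{i<N}\sum_{k\le i}\gamma_{be}(k),$$
where $0\le F_b\le C\|z\|^2$. The double sum over $i$ and $k$ lies between $N\Gamma_{be}-C$ and $N\Gamma_{be}$.

On the other hand, (6) and (a4) give
$$E\|\zeta\|_\pi^2=\varepsilon^2\sum_{g\in\mathcal E_c}\pi_g\sum_{f=(j,b)\ \text{radio}}P_{gf}^2\sum_{i<N}E\|\bar s_b^\circ(t+i)\|^2+O(\varepsilon^3A^2).$$
Substituting and using $\pi^TM=\kappa\pi^T$ yields (10) and (11). ∎

**Proposition 2:** *Assume (a1), (a3) and (a4). Fix $\delta>0$, $q\in(0,1)$ and $\theta>\kappa/2$. For all sufficiently large $S$ and every initialization:*

*(i) If $\beta=0$ and $\eta=0$, or if $\eta=\theta/S^2$, then $\sup_tE\|y(t)\|^2<\infty$.*

*(ii) If $\eta=0$, $\beta\ge1$ and $p\ge3$, then w.p. 1*
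$$\Big(1-\frac2p\Big)\frac\kappa2-\delta\le S^2\Lambda^-\le S^2\Lambda^+\le\frac\kappa2+\delta.$$

*(iii) If $\eta=0$, $\beta=1$ and $p\ge2$, then $S^2\Lambda^+\le(1-2/p)\kappa/2+\delta$ w.p. 1.*

*(iv) If $\eta=0$, $\beta=1$ and $p=1$, then $\sup_tE\|y(t)\|^q<\infty$.*

*Proof.* In each part we choose $N$ first and then take $\varepsilon$ small. When $\eta=0$, read $\theta=0$ in the formulas below.

*Step 1: a Lyapunov function.* Let
$$U=\|w\|_\pi^2+\omega\varepsilon^2\|z\|^2,\qquad x=\varepsilon^2\|z\|^2/U,$$
where $\omega=2C+4$ and $C$ is the constant in (9)–(11). Let $U'$ be the value of $U$ after one block. Call a state *large* if $U\ge\varepsilon^{-6}$. From any other state, Lemma 4 bounds $EU'$ by a constant that depends on $N$ and $\varepsilon$.

In a large state, $\varepsilon^2A^2=O((x+\varepsilon^4)U)$. So (9) and (10) give
$$\frac{EU'}U-1\le(\kappa-2\theta)N\varepsilon^4(1-\omega x)+\big(C+\omega(C\lambda^N-1)\big)x+C\omega\varepsilon^4+O\big(\varepsilon(x+\varepsilon^4)\big).$$
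Take $N$ with $C\lambda^N\le1/2$. With $C_1=C\omega+1$, we obtain for small $\varepsilon$
$$EU'/U\le1+\big((\kappa-2\theta)N+C_1\big)\varepsilon^4-x.\tag{12}$$

If $\beta=0$, then $x=1/\omega$, and (12) is a strict contraction. If $\theta>\kappa/2$, it is one for large $N$. This proves (i), since Lemma 4 controls the times inside a block.

For the rest of the proof let $\eta=0$. By (12), Markov's inequality and the Borel–Cantelli lemma, $\Lambda^+\le(\kappa+C_1/N)\varepsilon^4/2$. This is the upper bound in (ii).

*Step 2: a single cycle.* For a constant $Q$, call a large state *regular* if $x\le Q\varepsilon^4$. The constants in $O(\cdot)$ may now depend on $Q$. In a regular state,
$$A=O(\varepsilon\sqrt U),\qquad \|w\|_\pi^2=U(1-O(\varepsilon^4)),$$
and therefore
$$R:=U'/U-1=2\langle w,\zeta\rangle_\pi/U+O(\varepsilon^4)=O(\varepsilon^2).$$

If $\beta=1$, then $\zeta$ is a vector in a $p$-dimensional space with isotropic covariance. Thus $E\langle w,\zeta\rangle_\pi^2=\|w\|_\pi^2E\|\zeta\|_\pi^2/p$, and (11) gives
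$$ER^2\ge(4/p)(\kappa N-C)\varepsilon^4-O(\varepsilon^5).$$
For $R\ge-1$, Taylor's theorem gives $(1+R)^{q/2}\le1+\frac q2R-\frac{q(2-q)}8R^2+|R|^3$. Combining this with (12), and putting $C_2=C_1+2C+1$, we get
$$E(U'/U)^{q/2}\le1+\frac q2\Big(\frac{p+q-2}p\,\kappa N+C_2\Big)\varepsilon^4.\tag{13}$$

Choose $Q=2\kappa N+C_1$. In a large state that is not regular, (12) and Jensen's inequality bound the left side by $1-\frac q2\kappa N\varepsilon^4$. Hence (13) holds in every large state.

For $p=1$ and large $N$, (13) is a strict contraction, which proves (iv). For $p\ge2$, it gives
$$S^2\Lambda^+\le\frac{p+q-2}{2p}\,\kappa+\frac{C_2}{2N}.$$
The argument applies to any $q\in(0,1)$. Taking $q$ small and $N$ large proves (iii).

*Step 3: the lower bound in (ii).* Let $U_n$ and $x_n$ refer to the start of block $n$, and let $\rho_n$ be the conditional mean of $U_{n+1}/U_n$. The nonnegative martingale $U_n/\prod_{k<n}\rho_k$ is bounded w.p. 1. The proof of Proposition 1 shows that $U_n\to\infty$. So (12) eventually applies, and taking logarithms gives
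$$\limsup_n\frac1n\sum_{k<n}x_k\le(\kappa N+C_1)\varepsilon^4.$$
For any $Q$, the regular blocks therefore have lower frequency at least $1-(\kappa N+C_1)/Q$.

Let $v_t$ now be the mean of $\|Pn^\downarrow(t)\|_\pi^2$ given the past and the uplinks of slot $t$. Put
$$X_t=\frac{v_t}{\|w(t)\|_\pi^2+v_t}\in[0,1].$$
Apply Lemma 1(iii) in coordinates orthonormal for $\|\cdot\|_\pi$. It shows that the conditional drift of $\log\|w(t)\|_\pi$ is at least $\frac{p-2}{2p}X_t$ in every slot.

Within a regular block, $v_t=O(\varepsilon^4U)$ and $\|w(t)\|_\pi^2=U(1+O(\varepsilon^2))$. The inequality $1/s\ge2-s$ and (11) show that, over such a block,
$$E\sum X_t\ge E\|\zeta\|_\pi^2/U-O(\varepsilon^6)\ge(\kappa N-C)\varepsilon^4-O(\varepsilon^5).$$

Apply the martingale strong law to $\log\|w(t)\|_\pi$, using Lemma 1(ii), and then to the bounded block sums of $X_t$. This yields, w.p. 1,
$$\liminf_t\frac{\log\|w(t)\|_\pi}t\ge\frac{p-2}{2p}\Big(1-\frac{\kappa N+C_1}Q\Big)\Big(\kappa-\frac CN-O(\varepsilon)\Big)\varepsilon^4.$$
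Take $N$ large, then $Q$ large, then $\varepsilon$ small.

Finally, $\|w(t)\|_\pi$ is at most a constant times the largest circulation $\|\phi(t-1)\|$ over the finitely many cycles. Lemma 2(iii) transfers the bound to $y$. ∎

Under (a1), (a3) and (a4), the two propositions give a dichotomy for $p\ge2$ at high SNR. D-LMS has bounded mean-square error if its bridge graph is a tree, and it diverges exponentially w.p. 1 otherwise. For $p\ge3$ and $\beta\geq1$, they also locate the leakage needed for stability. By (5), a small multiple of $S^{-2}$ fails, while by Proposition 2(i), $\theta S^{-2}$ suffices for any $\theta>\kappa/2$.

## 5. EXAMPLES

**Networks on which no bridge set works.** Suppose some cycle $j_1,\dots,j_k$ of the communication graph is not contained in any single neighborhood. Every ring with $J\ge4$ and every square grid has such a cycle.

By (a1), each pair $j_i,j_{i+1}$ shares a bridge $b_i$, and these bridges cannot all coincide. So the closed walk $j_1,b_1,j_2,b_2,\dots$ enters and leaves some sensor by two different edges, and it visits that sensor only once. This is impossible in a tree. Hence $\beta\ge1$ for every valid $\mathcal B$, and Proposition 1 applies to all of them.

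**Every sensor a bridge.** Any two neighbors then form a cycle with $\ell=2$. For $p=3$ and $\eta=0$, (5) becomes
$$\Lambda^-\ge\frac1{72}\log\Big(1+\frac1{8d^2(d+3)S^2}\Big)$$
on every connected network with $J\ge2$.

**A ring with alternating bridges.** Let $J\ge4$ be even, and make every second sensor a bridge. Then $\beta=1$, the cycle consists of the $J$ radio edges, and $P_{gf}=\pm1/J$ on them. All rows of (8) are equal, so
$$\kappa=J^{-2}\sum_{e\in\mathcal E_c}\ \sum_{(j,b)\in\mathcal E_c}\Gamma_{be}\ \ge\ \frac2{9J}.$$
The inequality keeps only the lag-zero terms, which equal $1/9$ when $e$ is an edge of $b$. Under (a3)–(a4) with $\eta=0$, this one network shows three behaviors as $S\to\infty$.

| Dimension | Behavior of the error |
|---|---|
| $p=1$ | Bounded in probability, although its mean square grows exponentially |
| $p=2$ | Exponential divergence w.p. 1, with exponent $o(S^{-2})$ |
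| $p\ge3$ | Exponential divergence w.p. 1, with exponent $\big(\frac{p-2}{2p}\kappa+o(1)\big)S^{-2}$ |

## 6. CONCLUSIONS

The bounded-error guarantee of D-LMS over noisy links cannot be extended to power-limited Gaussian links with gain control, once the parameter is a vector and the bridge graph has a cycle. Under the assumptions of Section 4.2, divergence at high SNR is slow, with a time constant of order $S^2$ for $p\ge3$. A leakage of order $S^{-2}$ then removes it.

Some cases remain open. For $p=1$ and $\beta\ge2$ we have proved only mean-square divergence. For $p=2$ we have not found the order of the exponent. For $p\ge3$ and $\beta\ge2$ our constants differ by the factor $p/(p-2)$. Digital links with error-free differential coding lie outside (a2), and our results say nothing about them.
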